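# Vehicle routing with demand scenarios – The convex hull of nonanticipative recourse policies

Claude

*Autonomous unpublished manuscript*

In the Vehicle Routing Problem with Stochastic Demands (VRPSD), vehicles follow planned routes and unload at the depot as prescribed by a recourse policy. For demands given by scenarios, Ota and Fukasawa (2026) proved that scenario recourse inequalities (SRIs) describe the convex hull of the recourse policies of every routing plan. Their policies know the scenario in advance and use one kind of depot trip, so SRIs give only lower bounds for the optimal restocking and classical policies. We extend their theorem to nonanticipative policies, with preventive returns priced arc by arc and arbitrary nondecreasing load costs. This gives an exact formulation for optimal restocking under arbitrarily correlated scenarios, in which only the routing variables are integer. We also determine how far the result reaches: our description is exact for an information pattern if and only if the driver never forgets after having learned. Finally, we show that two-sided SRIs describe the convex hull for the classical policy.

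*Keywords:* vehicle routing, stochastic programming, convex hull, nonanticipativity.

## 1 Introduction

In the *Vehicle Routing Problem with Stochastic Demands* (VRPSD), routes are chosen before the demands are known, and a *recourse policy* decides when a vehicle unloads at the depot. Two policies are standard. The *classical* policy makes a back-and-forth trip whenever a demand does not fit (Dror et al., 1989). *Optimal restocking* may also make a *preventive return* between two customers (Yee and Golden, 1980; Yang et al., 2000).

Most exact methods assume independent demands, and correlation is a recognized challenge (Gendreau et al., 2016). *Integer L-shaped* (ILS) formulations exist for any recourse function (Hoogendoorn and Spliet, 2023; Ota and Fukasawa, 2025), but they see the policy only through costs that become cut coefficients. The path cuts of Parada et al. (2024) rely on superadditivity. Legault et al. (2025) prove this property for optimal restocking under independence and leave the correlated case open. Florio et al. (2023) handle correlation through one common factor, while Florio et al. (2020) and Tomazella et al. (2026) embed the computation of the expected recourse cost in mixed-integer programs.

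The closest work is that of Ota and Fukasawa (2026), who give what is, to our knowledge, the only convex hull description of VRPSD recourse policies. Their *scenario recourse inequalities* (SRIs) are exact for a *scenario-optimal* policy, which treats each scenario separately and thus uses demands that have not yet been observed. Their model also does not distinguish preventive returns from back-and-forth trips. For both standard policies, the resulting bound on the recourse cost can be too small by an arbitrary factor (Examples 1 and 2).

In this work we obtain convex hull descriptions that are exact for these policies. Our contributions are the following.

- We describe the convex hull of the nonanticipative policies of a route, together with their load costs (Theorem 2).
- We characterize the information patterns for which this description is always exact (Theorem 3). For a driver without memory, optimizing over the policies is NP-hard with three customers (Proposition 1).
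- Our main result is one linear system that gives the convex hull at every routing plan (Theorem 4). It contains the theorem of Ota and Fukasawa as a special case and formulates the VRPSD under optimal restocking (Corollary 1).
- We describe the convex hull for the classical policy using undirected routing variables, which gives a formulation with no ILS cuts (Theorem 5 and Corollary 2).

Our tools for a single route are borrowed. Rounding with a common random shift is a standard device (Bertsimas et al., 1999), and total unimodularity on scenario trees appears in Huang and Ahmed (2009) and Sun et al. (2015). For linear load costs, our load inequalities are mixing inequalities (Günlük and Pochet, 2001). With linear costs and perfect recall, Theorem 2 is close to known lot-sizing results (Pochet and Wolsey, 1994; Miller and Wolsey, 2003; Di Summa and Wolsey, 2008). The novelty lies mainly in Theorems 3–5.

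Section 2 states the problem and the theorem that we extend. Section 3 studies a single route, and Section 4 passes to routing plans. Section 5 treats the classical policy, and Section 6 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $(a)^+=\max\{0,a\}$ and $f(S)=\sum_{i\in S}f_i$. The sets $\delta(S)$ and $E(S)$ contain the edges with one and two ends in $S$, respectively. In a digraph, $\delta^+(S)$, $A(S)$ and $A(T,S)$ contain the arcs leaving $S$, inside $S$, and from $T$ to $S$.

## 2 Problem description and SRI formulation

### 2.1 Input data

Let $G=(V,E)$ be a complete graph with edge costs $c\ge0$, where $V$ consists of a depot $0$ and a set $V_+$ of customers. Let $D=(V,A)$ be its bidirected version, with the same costs. Vehicles have capacity $C>0$. Each scenario $\xi\in[N]$ has a probability $p_\xi>0$ and a demand vector $d^\xi\in\mathbb Q_+^{V_+}$. Demands may exceed $C$. A vector $b\in\mathbb Z_+^{V_+}$ bounds the number of back-and-forth trips at each customer.

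For $S\subseteq V_+$, define
$$k_\xi(S)=\max\{1,\lceil d^\xi(S)/C\rceil\},\qquad r_\xi(S)=d^\xi(S)-C\,(k_\xi(S)-1).$$
Then $0\le r_\xi(S)\le C$, and $r_\xi(S)=0$ only if $d^\xi(S)=0$.

**Fact 1.** *For disjoint $S,T\subseteq V_+$, we have $k_\xi(S)+k_\xi(T)-1\le k_\xi(S\cup T)\le k_\xi(S)+k_\xi(T)$.*

*Proof.* If one set has zero demand, the left inequality is an equality. Otherwise these are the usual bounds on the ceiling of a sum. ∎

### 2.2 Problem description

A *route* is a cycle through the depot, possibly with a single customer. A *routing plan* is a collection of routes that partition $V_+$. Routing plans are the integer points of
$$\mathcal X_{\rm sub}=\{x\in[0,2]^E:\ x(\delta(v))=2\ \ \forall v\in V_+,\quad x(E(S))\le|S|-1\ \ \forall\,\emptyset\ne S\subseteq V_+\}.$$
We fix any polytope $\mathcal X\subseteq\mathcal X_{\rm sub}$, which may impose a fleet size or capacity constraints on expected demands.

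A *recourse function* $\mathcal Q$ assigns an expected cost to each directed route. An undirected route receives the smaller of the values of its two orientations. Problem $\mathrm{VRPSD}(\mathcal X,\mathcal Q)$ asks for $x\in\mathcal X\cap\mathbb Z^E$ minimizing $c^{\mathsf T}x$ plus the recourse costs of the routes of $x$.

### 2.3 Scenario recourse inequalities

For a routing plan $\bar x$, let $\Pi_{\rm OF}(\bar x)$ be the set of integer vectors $y\in[\mathbf 0,b]^N$ with the following property. In each scenario $\xi$, the load on every traversed edge can be kept at most $C$ by unloading at most $Cy^\xi_v$ at each customer $v$.

**Theorem 1** (Theorem 3 of Ota and Fukasawa, 2026). *Suppose that no demand exceeds $C$. For every routing plan $\bar x$, the set $\operatorname{conv}(\Pi_{\rm OF}(\bar x))$ consists of the vectors $y\in[\mathbf 0,b]^N$ satisfying the SRIs*
$$y^\xi(S)\ge k_\xi(S)+\bar x(E(S))-|S|,\qquad \forall\,\emptyset\ne S\subseteq V_+,\ \xi\in[N].\tag{1}$$

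The original statement uses $\lceil d^\xi(S)/C\rceil$ for $k_\xi(S)$. The two differ only when $d^\xi(S)=0$, and then (1) is redundant. Our proofs do not use Theorem 1.

## 3 Nonanticipative recourse policies

Throughout this section, $R=(v_1,\dots,v_\ell)$ is a directed route, $v_{\ell+1}=0$, and $a_t=(v_t,v_{t+1})$. We identify position $t$ with customer $v_t$. An *interval* is a nonempty set of consecutive positions.

### 3.1 Definition via loads and information structures

In scenario $\xi$, let $y^\xi_t$ count the back-and-forth trips at $v_t$, each of which removes up to $C$ units. Let $z^\xi_t$ indicate that arc $a_t$ is replaced by a preventive return. We require
$$0\le y^\xi_t\le b_{v_t},\qquad 0\le z^\xi_t\le1,\qquad z^\xi_\ell=0.\tag{2}$$
The load $q^\xi_t$ after serving $v_t$ and the load $f^\xi_t$ carried along $a_t$ are given by $f^\xi_0=0$ and
$$q^\xi_t=\big(f^\xi_{t-1}+d^\xi(v_t)-Cy^\xi_t\big)^+,\qquad f^\xi_t=(1-z^\xi_t)\,q^\xi_t.\tag{3}$$

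An *information structure* is a sequence of equivalence relations $\sim_1,\dots,\sim_\ell$ on $[N]$. Here $\xi\sim_t\eta$ means that the driver cannot tell $\xi$ from $\eta$ at $v_t$.

**Definition 1.** A *recourse action* for $\xi$ is an integer vector $(y^\xi,z^\xi)$ satisfying (2) and $q^\xi_t\le C$ for all $t\in[\ell]$. A *nonanticipative recourse policy* consists of one recourse action per scenario, such that
$$y^\xi_t=y^\eta_t\quad\text{and}\quad z^\xi_t=z^\eta_t\qquad\text{whenever }\xi\sim_t\eta.\tag{4}$$
The set of these policies is denoted by $\Pi(R)$.

Each arc $a$ also has a nondecreasing *load cost* $h_a:[0,C]\to\mathbb R_+$ with $h_a(0)=0$. It need not be convex or continuous, and the usual VRPSD has $h=0$. We study the set
$$\widehat\Pi(R)=\{(y,z,\mu):\ (y,z)\in\Pi(R),\ \ \mu^\xi_t\ge h_{a_t}(f^\xi_t)\ \ \forall \xi\in[N],\ t\in[\ell]\}.$$

For an interval $I$ ending at $t$, define the slack
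$$\sigma^\xi(I)=y^\xi(I)+z^\xi(I\setminus\{t\})+1-k_\xi(I).$$
The slacks determine both feasibility and the loads, as the next lemma shows. Its proof is in Appendix A.

**Lemma 1.** *An integer vector $(y^\xi,z^\xi)$ satisfying (2) is a recourse action if and only if*
$$\sigma^\xi(I)\ge0\qquad\text{for every interval }I.\tag{5}$$
*In that case,*
$$f^\xi_t=\max\big(\{0\}\cup\{r_\xi(I):\ I\text{ ends at }t,\ \ z^\xi_t+\sigma^\xi(I)=0\}\big).$$

### 3.2 The convex hull of nonanticipative recourse policies

Fix $\xi$ and $t$. Take $m\ge0$ intervals $I_1,\dots,I_m$ ending at $t$ whose remainders $\rho_i=r_\xi(I_i)$ satisfy $0=\rho_0<\rho_1<\dots<\rho_m$. The associated *load inequality* is
$$\mu^\xi_t\ge\sum_{i\in[m]}\big(h_{a_t}(\rho_i)-h_{a_t}(\rho_{i-1})\big)\big(1-z^\xi_t-\sigma^\xi(I_i)\big).\tag{6}$$
For $m=0$ it reads $\mu^\xi_t\ge0$. Let $\mathcal P(R)$ be the set of real vectors $(y,z,\mu)$ satisfying (2), (4), (5) and (6) in all scenarios.

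**Definition 2.** An information structure is *V-shaped* if there is $\tau\in\{0,\dots,\ell\}$ such that $\xi\sim_t\eta$ implies $\xi\sim_{t'}\eta$ whenever $t\le t'\le\tau$ or $\tau<t'\le t$.

Thus information can only decrease on positions $1,\dots,\tau$, and can only increase on positions $\tau+1,\dots,\ell$. The case $\tau=0$ is *perfect recall*.

**Theorem 2.** *If the information structure is V-shaped, then $\operatorname{conv}(\widehat\Pi(R))=\mathcal P(R)$.*

*Proof.* Let $(y,z,\mu)\in\widehat\Pi(R)$. It satisfies (2), (4) and, by Lemma 1, (5). Each factor $1-z^\xi_t-\sigma^\xi(I_i)$ in (6) is an integer at most one, and by Lemma 1 it equals one only if $\rho_i\le f^\xi_t$. The right side of (6) is therefore at most
$$\sum_{i:\,\rho_i\le f^\xi_t}\big(h_{a_t}(\rho_i)-h_{a_t}(\rho_{i-1})\big)\le h_{a_t}(f^\xi_t)\le\mu^\xi_t.$$
Hence $\operatorname{conv}(\widehat\Pi(R))\subseteq\mathcal P(R)$.

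Now let $(y,z,\mu)\in\mathcal P(R)$. We construct a random point of $\widehat\Pi(R)$ with this mean. For each $\xi$, define numbers $\varphi^\xi_0,\dots,\varphi^\xi_{2\ell}$ by
$$\varphi^\xi_{2\tau}=0,\qquad \varphi^\xi_{2t-1}-\varphi^\xi_{2t-2}=y^\xi_t,\qquad \varphi^\xi_{2t}-\varphi^\xi_{2t-1}=z^\xi_t.$$
Draw one uniform $U\in[0,1)$, common to all scenarios, and set
$$\Phi^\xi_n=\lfloor\varphi^\xi_n+U\rfloor,\qquad Y^\xi_t=\Phi^\xi_{2t-1}-\Phi^\xi_{2t-2},\qquad Z^\xi_t=\Phi^\xi_{2t}-\Phi^\xi_{2t-1}.$$
Since $\mathbb E[\Phi^\xi_n]=\varphi^\xi_n$, the mean of $(Y,Z)$ is $(y,z)$.

*Feasibility.* If $\varphi^\xi_n-\varphi^\xi_{n'}\ge\gamma$ for an integer $\gamma$, then $\Phi^\xi_n-\Phi^\xi_{n'}\ge\gamma$. All constraints in (2) and (5) consist of inequalities of this form, because
$$\sigma^\xi(\{i,\dots,t\})=\varphi^\xi_{2t-1}-\varphi^\xi_{2i-2}+1-k_\xi(\{i,\dots,t\}).$$
By Lemma 1, each $(Y^\xi,Z^\xi)$ is a recourse action.

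*Nonanticipativity.* Let $\xi\sim_t\eta$. If $t>\tau$, then Definition 2 and (4) give $\varphi^\xi_n=\varphi^\eta_n$ for $2\tau\le n\le2t$. If $t\le\tau$, they give this equality for $2t-2\le n\le2\tau$. Both ranges contain $2t-2$, $2t-1$ and $2t$. So $(Y,Z)$ satisfies (4) and belongs to $\Pi(R)$.

*Load costs.* Fix $\xi$ and $t$, and let $F^\xi_t$ be the load on $a_t$ under $(Y^\xi,Z^\xi)$. For $I=\{i,\dots,t\}$, put
$$\varepsilon(I)=z^\xi_t+\sigma^\xi(I)=\varphi^\xi_{2t}-\varphi^\xi_{2i-2}+1-k_\xi(I)\ge0.$$
The same quantity evaluated at $(Y,Z)$ equals
$$\lfloor\varphi^\xi_{2t}+U\rfloor-\lfloor\varphi^\xi_{2t}+U-\varepsilon(I)\rfloor.$$
It vanishes exactly when $\varepsilon(I)\le W$, where $W$ is the fractional part of $\varphi^\xi_{2t}+U$. The variable $W$ is uniform on $[0,1)$ and does not depend on $I$. By Lemma 1,
$$F^\xi_t=\max\big(\{0\}\cup\{r_\xi(I):\ I\text{ ends at }t,\ \varepsilon(I)\le W\}\big).$$

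This is a nondecreasing, right-continuous step function of $W$. Let $\rho_1<\dots<\rho_m$ be its positive values. For each $i\in[m]$, there is an interval $I_i$ ending at $t$ such that $r_\xi(I_i)=\rho_i$ and the value $\rho_i$ is first reached at $W=\varepsilon(I_i)$. Thus $\mathbb P(F^\xi_t\ge\rho_i)=1-\varepsilon(I_i)$, and (6) gives
$$\mathbb E[h_{a_t}(F^\xi_t)]=\sum_{i\in[m]}\big(h_{a_t}(\rho_i)-h_{a_t}(\rho_{i-1})\big)\big(1-\varepsilon(I_i)\big)\le\mu^\xi_t.$$

Set $M^\xi_t=h_{a_t}(F^\xi_t)+\mu^\xi_t-\mathbb E[h_{a_t}(F^\xi_t)]$. Then $(Y,Z,M)$ always lies in $\widehat\Pi(R)$, takes finitely many values, and has mean $(y,z,\mu)$. ∎

The proof uses only one load inequality for each pair $(\xi,t)$, and that inequality is found by sorting the intervals that end at $t$. Given the values of $h$, separation over $\mathcal P(R)$ therefore takes polynomial time.

### 3.3 Information patterns for which the description is exact

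An *information pattern* is a sequence $K=(K_1,\dots,K_\ell)$ of subsets of a finite set of *signals*, where $K_t$ lists the signals available at $v_t$. An instance gives each signal a value in each scenario. We then set $\xi\sim_t\eta$ if $\xi$ and $\eta$ agree on $K_t$. For $t\in[\ell-1]$, the pattern *learns at $t$* if $K_{t+1}\not\subseteq K_t$, and *forgets at $t$* if $K_t\not\subseteq K_{t+1}$.

**Theorem 3.** *Fix an information pattern $K$. The equality $\operatorname{conv}(\widehat\Pi(R))=\mathcal P(R)$ holds for all input data and signal values if and only if there are no $i<j$ such that $K$ learns at $i$ and forgets at $j$.*

*Proof.* Suppose that there is no such pair. Let $\tau$ be the first position at which $K$ learns, or $\tau=\ell$ if there is none. Then $K_1\supseteq\dots\supseteq K_\tau$ and $K_{\tau+1}\subseteq\dots\subseteq K_\ell$, so Theorem 2 applies.

Otherwise, choose such a pair with $j-i$ minimum. The pattern neither learns nor forgets strictly between $i$ and $j$, so $K_{i+1}=K_j$. Choose signals $\alpha\in K_j\setminus K_i$ and $\beta\in K_j\setminus K_{j+1}$, with $\alpha=\beta$ if possible. If this is not possible, then $\alpha\in K_{j+1}$ and $\beta\in K_i$.

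Create one scenario for each assignment of values in $\{0,1\}$ to the signals in $\{\alpha,\beta\}$, and keep all other signals constant. Call the all-zero assignment $o$. All scenarios are distinguished at position $i+1$. Let $C=5$, $b=\mathbf 1$ and $h=0$. Customers $v_i$ and $v_{j+1}$ always have demand 2. Customer $v_{i+1}$ has demand 4 in scenario $o$ and demand 2 otherwise. All other demands are zero.

Consider the point with $y^\xi_i=y^\xi_{j+1}=\frac12$ for all $\xi$, with $y^o_{i+1}=\frac12$, and with all other coordinates zero. Every interval has $k_\xi(I)\le2$. If $k_\xi(I)=2$, then $I$ contains two positions at which $y^\xi$ equals $\frac12$. So the point lies in $\mathcal P(R)$.

Suppose that it is a convex combination of points of $\widehat\Pi(R)$. Each of these vanishes wherever our point does. There are two cases.

- If $\alpha=\beta$, each such policy has a single value $u$ at position $i$ and a single value $w$ at position $j+1$. By (5), the sums $u+y^o_{i+1}$, $y^o_{i+1}+w$ and $u+w$ are at least one. Integrality gives $u+w+y^o_{i+1}\ge2$, whereas our point has value $3/2$.
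- If $\alpha\ne\beta$, each such policy has values $u_0,u_1$ at position $i$, indexed by the value of $\beta$, and $w_0,w_1$ at position $j+1$, indexed by the value of $\alpha$. By (5), the sums
$$y^o_{i+1}+u_0,\quad u_0+w_1,\quad w_1+u_1,\quad u_1+w_0,\quad w_0+y^o_{i+1}$$
are at least one. The five integers therefore sum to at least 3, whereas our point has value $5/2$.

Both cases give a contradiction. ∎

Imperfect recall is a known source of hardness in games (Koller and Megiddo, 1992). Here it can rule out any efficiently separable description of the convex hull, unless P = NP. The following result is proved in Appendix B.

**Proposition 1.** *Let $\ell=3$, and let $\xi\sim_t\eta$ if and only if $d^\xi(v_t)=d^\eta(v_t)$. Minimizing a linear function over $\Pi(R)$ is NP-hard.*

## 4 Nonanticipative SRIs and optimal restocking

When the routes are variables, the information structure changes with them. We now give inequalities that are valid for all routing plans and reduce to Theorem 2 at each of them.

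### 4.1 The convex hull for routing plans

Each vertex $v\in V$ shows a signal $s^\xi(v)$ to the vehicle that visits it, and drivers remember what they see. On a route $(v_1,\dots,v_\ell)$ we thus have $\xi\sim_t\eta$ if and only if $s^\xi$ and $s^\eta$ agree on $\{0,v_1,\dots,v_t\}$. This structure has perfect recall.

Demands are *revealed on arrival* if $s^\xi(0)$ is constant and $s^\xi(v)=d^\xi(v)$ for $v\in V_+$. The choice $s^\xi(0)=\xi$ gives *full information*. Intermediate choices of $s^\xi(0)$ model forecasts or advance orders.

Since the direction of travel matters, we use arc variables:
$$\vec{\mathcal X}=\{x\in\mathbb R^A_+:\ x(\delta^+(v))=1\ \ \forall v\in V_+,\quad (x_{uv}+x_{vu})_{\{u,v\}\in E}\in\mathcal X\}.$$
The integer points of $\vec{\mathcal X}$ are the orientations of the plans in $\mathcal X\cap\mathbb Z^E$.

Let $A_+$ be the set of arcs whose tail is a customer. We index $y^\xi$ by $V_+$, and $z^\xi,\mu^\xi$ by $A_+$. For $\bar x\in\vec{\mathcal X}\cap\mathbb Z^A$, let $\widehat\Pi(\bar x)$ be the set of vectors $(y,z,\mu)$ whose restriction to each route $R$ of $\bar x$ lies in $\widehat\Pi(R)$, and which have $z^\xi_a=0$ and $\mu^\xi_a\ge0$ on unused arcs.

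For every nonempty $S\subseteq V_+$, define
$$\sigma^\xi(S)=y^\xi(S)+z^\xi(A(S))+x(\delta^+(S))-k_\xi(S).$$
The system of *nonanticipative SRIs* is
$$0\le y^\xi_v\le b_v,\qquad 0\le z^\xi_a\le x_a,\qquad z^\xi_{(v,0)}=0,\tag{7a}$$
$$\sigma^\xi(S)\ge0,\tag{7b}$$
$$y^\xi_v-y^\eta_v\le b_v\,x(A(V_+\setminus S,S)),\tag{7c}$$
$$z^\xi(\delta^+(v))-z^\eta(\delta^+(v))\le x(A(V_+\setminus S,S)),\tag{7d}$$
$$\mu^\xi_a\ge\sum_{i\in[m]}\big(h_a(\rho_i)-h_a(\rho_{i-1})\big)\big(x_a-z^\xi_a-\sigma^\xi(S_i)\big).\tag{7e}$$
The indices range as follows.

- Constraints (7a) and (7b) are imposed for all $\xi\in[N]$, $v\in V_+$, $a\in A_+$ and nonempty $S\subseteq V_+$.
- Constraints (7c) and (7d) are imposed whenever $v\in S\subseteq V_+$ and $s^\xi,s^\eta$ agree on $S\cup\{0\}$.
- Constraint (7e) is imposed for all $\xi$, $a\in A_+$, $m\ge0$ and sets $S_1,\dots,S_m\subseteq V_+$ with $a\in\delta^+(S_i)$ whose remainders $\rho_i=r_\xi(S_i)$ satisfy $0=\rho_0<\rho_1<\dots<\rho_m$.

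The system is jointly linear in $(x,y,z,\mu)$. Let $\mathrm{NSRI}(\bar x)$ be its solution set with $x$ fixed to $\bar x$.

**Theorem 4.** *For every $\bar x\in\vec{\mathcal X}\cap\mathbb Z^A$, we have $\mathrm{NSRI}(\bar x)=\operatorname{conv}(\widehat\Pi(\bar x))$.*

*Proof.* If (7a) holds and $S$ is an interval of a route of $\bar x$, then $\sigma^\xi(S)$ equals the slack defined in Section 3.1. We use this in both directions.

Let $(y,z,\mu)\in\widehat\Pi(\bar x)$. Constraints (7a) are clear. Write $f^\xi_a$ for the load on arc $a$, with $f^\xi_a=0$ on unused arcs. A nonempty set $S\subseteq V_+$ splits into $n=\bar x(\delta^+(S))$ maximal intervals $J_1,\dots,J_n$ of the routes, and
$$\sigma^\xi(S)=\sum_{j\in[n]}\sigma^\xi(J_j)+\Big(\sum_{j\in[n]}k_\xi(J_j)-k_\xi(S)\Big).$$
Each $\sigma^\xi(J_j)$ is nonnegative by Lemma 1, and the term in parentheses is nonnegative by Fact 1. This proves (7b).

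For $a\in\delta^+(S)$, the number $\bar x_a-z^\xi_a-\sigma^\xi(S)$ is thus an integer at most one. Suppose that it equals one. Then $\bar x_a=1$, $z^\xi_a=0$, every $\sigma^\xi(J_j)$ is zero, and $\sum_jk_\xi(J_j)=k_\xi(S)$. The last equality can be rewritten as
$$C-r_\xi(S)=\sum_{j\in[n]}\big(C-r_\xi(J_j)\big).$$
The summands are nonnegative, so $r_\xi(J_j)\ge r_\xi(S)$ for every $j$. Arc $a$ leaves the last customer of some $J_j$, and Lemma 1 gives $f^\xi_a\ge r_\xi(J_j)\ge r_\xi(S)$.

Consequently, the factor $\bar x_a-z^\xi_a-\sigma^\xi(S_i)$ in (7e) is at most one, and it is at most zero unless $\rho_i\le f^\xi_a$. The right side of (7e) is then at most $h_a(f^\xi_a)\le\mu^\xi_a$.

If $\bar x(A(V_+\setminus S,S))\ge1$, then (7c) and (7d) follow from (7a). Otherwise, every customer before $v$ on its route belongs to $S$. Then $\xi$ and $\eta$ are indistinguishable at $v$, and both left sides are zero. This proves $\operatorname{conv}(\widehat\Pi(\bar x))\subseteq\mathrm{NSRI}(\bar x)$.

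Conversely, take a point of $\mathrm{NSRI}(\bar x)$ and a route $R=(v_1,\dots,v_\ell)$ of $\bar x$. Constraints (7a), (7b) and (7e) include (2), (5) and (6). If $\xi\sim_t\eta$, apply (7c) and (7d) with $S=\{v_1,\dots,v_t\}$ and $v=v_t$, for both orders of $\xi$ and $\eta$. The right sides vanish, which gives (4).

By Theorem 2, the restriction of the point to $R$ lies in $\operatorname{conv}(\widehat\Pi(R))$. On unused arcs we have $z^\xi_a=0$ by (7a), and $\mu^\xi_a\ge0$ by (7e) with $m=0$. Finally, $\widehat\Pi(\bar x)$ is a Cartesian product over the routes and the unused arcs, and the convex hull of a product is the product of the convex hulls. ∎

Theorem 1 is the face $z=0$ of Theorem 4 under full information and $h=0$, after dropping $\mu$. Indeed, (7c) and (7d) are then trivial, and (7b) becomes (1). The policies on this face form $\Pi_{\rm OF}$, because unloading as much as allowed minimizes every load.

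**Remark 1.** At an integer $\bar x$, the proof shows that it suffices to separate over the sets $\mathcal P(R)$, which takes polynomial time. At a fractional $x$, constraints (7c) and (7d) can be separated with one minimum cut per triple $(\xi,\eta,v)$. The cut is taken in $D-0$ and separates $v$ from the customers at which $s^\xi$ and $s^\eta$ differ.

The SRIs also remain implied at fractional points. Since $x(\delta^+(S))=|S|-x(A(S))$, constraints (7a) and (7b) imply (1) for the total trip counts $y^\xi_v+z^\xi(\delta^+(v))$.

### 4.2 Formulation under optimal restocking

Let $w_v\ge0$ be the cost of a back-and-forth trip at $v$, and let $w_a\ge0$ be the cost of a preventive return on $a$. Consider the program
$$\min\Big\{c^{\mathsf T}x+\sum_{\xi\in[N]}p_\xi\Big(\sum_{v\in V_+}w_vy^\xi_v+\sum_{a\in A_+}(w_az^\xi_a+\mu^\xi_a)\Big):\ x\in\vec{\mathcal X}\cap\mathbb Z^A,\ \text{(7a)–(7e)}\Big\}.\tag{8}$$
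By Theorem 4, it jointly optimizes the routing plan and a nonanticipative policy, although only $x$ is required to be integer.

A *restocking policy* chooses each $z_t\in\{0,1\}$, $t<\ell$, as a function of the demands of $v_1,\dots,v_t$. It makes back-and-forth trips only when they are forced:
$$y^\xi_t=\big(\lceil(f^\xi_{t-1}+d^\xi(v_t))/C\rceil-1\big)^+.\tag{9}$$
Let $\mathcal Q_{\rm OR}(R)$ be the least expected cost of such a policy. The next lemma, proved in Appendix C, shows that the additional policies in $\Pi(R)$ are no cheaper.

**Lemma 2.** *Suppose that demands are revealed on arrival. Suppose also that $b_v\ge\max_\xi\lceil d^\xi(v)/C\rceil$, $h_{(v,0)}=0$ and $w_{(v,u)}\le w_v$ for all distinct customers $v,u$. Then the least expected cost of a policy in $\Pi(R)$ is $\mathcal Q_{\rm OR}(R)$.*

Under the triangle inequality, the standard costs $w_v=2c_{0v}$ and $w_{(v,u)}=c_{0v}+c_{0u}-c_{vu}$ satisfy the condition on $w$. Theorem 4 and Lemma 2 give the following.

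**Corollary 1.** *Under the hypotheses of Lemma 2, program (8) is an exact formulation of $\mathrm{VRPSD}(\mathcal X,\mathcal Q_{\rm OR})$ for every scenario distribution.*

**Example 1.** Consider the route through two customers $u,v$, with $C=2$, $c_{0u}=c_{0v}=1$ and $c_{uv}=2-2\epsilon$, where $0<\epsilon<1/2$. The demand vectors $(2,1)$ and $(1,2)$ each have probability $\epsilon$, and $(1,1)$ has the remaining probability. A preventive return costs $2\epsilon$ and a back-and-forth trip costs 2. The weights proposed by Ota and Fukasawa (2026) charge $2\epsilon$ per trip, so the SRIs give the bound $4\epsilon^2$.

By symmetry, suppose that $u$ is visited first. Scenario $(2,1)$ contributes $2\epsilon^2$. The other two scenarios are indistinguishable at $u$. The driver either makes a preventive return in both, at expected cost $2\epsilon(1-\epsilon)$, or waits for a failure at $v$, at expected cost $2\epsilon$. Hence $\mathcal Q_{\rm OR}=2\epsilon$. System (7) attains this value, which exceeds the SRI bound by the factor $1/(2\epsilon)$. ∎

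**Remark 2.** Theorem 4 covers two further models.

First, suppose that a vehicle has several compartments, all of which are unloaded on each depot trip. Replace each scenario by one copy per compartment, rescale the demands of each copy to capacity $C$, and give the copies identical signals. They then share all decisions.

Second, suppose that travel also costs load times distance, with metric $c$. A unit collected at $v_i$ and taken to the depot from $v_j$ travels a distance of $c_{0v_i}+\sum_{t=i}^{j-1}(c_{v_tv_{t+1}}+c_{0v_{t+1}}-c_{0v_t})$. Up to a constant, this cost is therefore given by $h_{(v,u)}(f)=(c_{vu}+c_{0u}-c_{0v})f$ and $h_{(v,0)}=0$.

## 5 The classical recourse policy and two-sided SRIs

On a directed route, the classical policy makes one trip for each positive multiple of $C$ that the accumulated demand exceeds. Equivalently,
$$y^\xi(\{v_1,\dots,v_j\})=k_\xi(\{v_1,\dots,v_j\})-1,\qquad j\in[\ell].$$
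Its cost is $\mathcal Q_C(R)=\sum_\xi p_\xi\sum_{t\in[\ell]}2c_{0v_t}y^\xi_{v_t}$. Ota and Fukasawa (2026, Section 5.5) add ILS cuts to the SRIs to capture this cost. We show that it suffices to bound $y^\xi(S)$ from above as well, while keeping the undirected variables $x$.

For $\bar x\in\mathcal X\cap\mathbb Z^E$, let $\Pi_C(\bar x)$ contain one pair $(\lambda,y)$ for each way of orienting the routes of $\bar x$. Here $\lambda\in\{0,1\}^{V_+}$ marks the first customer of each route, and $y$ is the resulting classical policy. Consider the constraints
$$0\le\lambda_v\le x_{0v}\quad\forall v\in V_+,\qquad\lambda(V_+)=\tfrac12x(\delta(0)),\tag{10a}$$
and, for all $\xi\in[N]$ and nonempty $S\subseteq V_+$, the *two-sided SRIs*
$$k_\xi(S)-\tfrac12x(\delta(S))\ \le\ y^\xi(S)\ \le\ k_\xi(S)-1+\tfrac12x(\delta(S))-\lambda(S).\tag{10b}$$
By the degree constraints, the left inequality is (1).

**Theorem 5.** *For every $\bar x\in\mathcal X\cap\mathbb Z^E$, the set of real solutions $(\lambda,y)$ of (10) with $x=\bar x$ is $\operatorname{conv}(\Pi_C(\bar x))$.*

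*Proof.* Let $(\lambda,y)\in\Pi_C(\bar x)$. Constraints (10a) are clear. Let $J$ be an interval of an oriented route, and let $B$ be the set of customers before it. Then $y^\xi(J)=k_\xi(B\cup J)-k_\xi(B)$. By Fact 1 this is $k_\xi(J)-1$ or $k_\xi(J)$, and it is the former if $B=\emptyset$. Thus
$$k_\xi(J)-1\le y^\xi(J)\le k_\xi(J)-\lambda(J).$$
Sum these inequalities over the $n=\frac12\bar x(\delta(S))$ maximal intervals $J_1,\dots,J_n$ of $S$. Fact 1 gives $k_\xi(S)\le\sum_jk_\xi(J_j)\le k_\xi(S)+n-1$, and (10b) follows.

Conversely, let $(\lambda,y)$ satisfy (10). We identify a route $R$ with its set of customers. Constraint (10b) for $S=R$ reads $k_\xi(R)-1\le y^\xi(R)\le k_\xi(R)-\lambda(R)$, so $\lambda(R)\le1$. By (10a), $\lambda(V_+)$ is the number of routes. Hence every route has $\lambda(R)=1$ and $y^\xi(R)=k_\xi(R)-1$. This settles routes with one customer.

Let $R=(v_1,\dots,v_\ell)$ with $\ell\ge2$, and put $\gamma=\lambda_{v_1}$. By (10a), $\lambda$ vanishes at the inner customers, so $\lambda_{v_\ell}=1-\gamma$. For $j<\ell$, let $S=\{v_1,\dots,v_j\}$ and $T=R\setminus S$. Put
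$$e_S=y^\xi(S)-k_\xi(S)+1,\qquad e_T=y^\xi(T)-k_\xi(T)+1.$$
Constraints (10b) give $0\le e_S\le1-\gamma$ and $0\le e_T\le\gamma$. Moreover,
$$e_S+e_T=\Delta:=k_\xi(R)-k_\xi(S)-k_\xi(T)+1,$$
and $\Delta\in\{0,1\}$ by Fact 1. If $\Delta=0$, both lower bounds are tight. If $\Delta=1$, both upper bounds are tight. In either case,
$$y^\xi(S)=k_\xi(S)-1+(1-\gamma)\Delta.$$

These equations, over all $j$ and $\xi$, determine the restriction of $(\lambda,y)$ to $R$ as an affine function of $\gamma\in[0,1]$. The two orientations of $R$ yield solutions of (10) with $\gamma=1$ and $\gamma=0$, so the restriction is a convex combination of those two. Taking the product over the routes completes the proof. ∎

**Corollary 2.** *Problem $\mathrm{VRPSD}(\mathcal X,\mathcal Q_C)$ is formulated exactly by*
$$\min\Big\{c^{\mathsf T}x+\sum_{\xi\in[N]}p_\xi\sum_{v\in V_+}2c_{0v}\,y^\xi_v:\ x\in\mathcal X\cap\mathbb Z^E,\ \text{(10a)–(10b)}\Big\},$$
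*with $\lambda$ and $y$ continuous.*

**Example 2.** Take one scenario, $C=3$, and a route $(v_1,v_2,v_3)$ with all demands equal to 2. Let $c_{0v_1}=c_{0v_3}=1$ and $c_{0v_2}=L\ge2$. In both directions the classical policy makes one trip at $v_2$, so $\mathcal Q_C=2L$. The SRIs admit $y=(1,0,1)$, which costs 4. The upper bound in (10b) for the whole route is $y(R)\le1$. Together with the SRIs, it forces $y=(0,1,0)$. ∎

## 6 Conclusion and future work

We extended the convex hull theorem for SRIs to policies that use only observed information, make preventive returns and incur load costs. We also characterized the information patterns for which our description is exact. The optimal restocking and classical policies can now both be formulated with inequalities whose coefficients require no evaluation of a recourse function.

As in Theorem 1, exactness is established at integer routing plans. We have not tested the formulations computationally, and we do not claim that they dominate the ILS cuts designed for these two policies. Such a comparison is a natural next step, as is the separation of (7e) and (10b) at fractional points. It would also be useful to have a version of Theorem 4 in undirected variables.

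## A Proof of Lemma 1

We omit $\xi$. Define $\tilde f_0=0$ and
$$\tilde q_t=(\tilde f_{t-1}+d(v_t)-Cy_t)^+,\qquad\tilde f_t=(\tilde q_t-Cz_t)^+.$$
If $\tilde q_t\le C$, then $\tilde f_t=(1-z_t)\tilde q_t$. By induction, $q$ and $\tilde q$ agree up to and including the first position at which either exceeds $C$. Hence $(y,z)$ is a recourse action if and only if $\tilde q_t\le C$ for all $t$, and in that case $f=\tilde f$.

For an interval $I$ ending at $t$, we have $d(I)-Cy(I)-Cz(I\setminus\{t\})=r(I)-C\sigma(I)$. Unrolling the recursion therefore gives
$$\tilde q_t=\max_I\big(r(I)-C\sigma(I)\big)^+,\qquad\tilde f_t=\max_I\big(r(I)-C(\sigma(I)+z_t)\big)^+,$$
where $I$ ranges over the intervals ending at $t$.

If $\sigma(I)\ge0$, then $r(I)-C\sigma(I)\le C$. If $\sigma(I)\le-1$, then $k(I)\ge2$, so $r(I)>0$ and $r(I)-C\sigma(I)>C$. This proves the first claim. For the second, each term in the formula for $\tilde f_t$ equals $r(I)$ if $\sigma(I)+z_t=0$, and equals zero if $\sigma(I)+z_t\ge1$. ∎

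## B Proof of Proposition 1

Minimum vertex cover is NP-hard on graphs given with a partition into three stable sets. Indeed, subdividing every edge of a graph twice produces such a partition, and increases the cover number by the number of original edges (Poljak, 1974).

Let $H$ be a graph on $[n]$ with a partition into stable sets $W_1,W_2,W_3$. Put $C=2n$ and $b=\mathbf 1$. Associate with $u\in W_t$ the demand vector $e^u$ that equals $n+u$ at $v_t$ and zero elsewhere. Create the following equally likely scenarios:

- one scenario $e^u+e^{u'}$ for each edge $\{u,u'\}$ of $H$;
- $n-\deg(u)$ copies of $e^u$ for each vertex $u$;
- $n^2+1$ copies of the zero vector.

The relation $\sim_t$ has one class of size $n$ for each $u\in W_t$. It has one further class, of size greater than $n^2$, for zero demand.

Minimize $\sum_{\xi,t}\big(y^\xi_t+(n^2+1)z^\xi_t\big)$ over $\Pi(R)$. Constraint (5) is nontrivial only in an edge scenario, for an interval containing both positive demands, and there it requires one trip. Setting $y=1$ on all vertex classes is therefore feasible and costs $n^2$. So an optimal policy has $z=0$, and has $y=0$ on the zero-demand classes.

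Such a policy selects a set of vertices of $H$, at cost $n$ each. By Lemma 1, it is feasible exactly when this set covers all edges. The optimal value is thus $n$ times the vertex cover number of $H$. ∎

## C Proof of Lemma 2

A restocking policy satisfies (4) and keeps $q^\xi_t\le C$. Since $f^\xi_{t-1}\le C$, equation (9) gives $y^\xi_t\le\lceil d^\xi(v_t)/C\rceil\le b_{v_t}$. Hence the policy belongs to $\Pi(R)$.

Conversely, let $(y,z)\in\Pi(R)$ have loads $f$. Let $\bar y^\xi_t$ be the right side of (9). Since $q^\xi_t\le C$, we have $\bar y^\xi_t\le y^\xi_t$. Set $\bar z^\xi_t=1$ if $t<\ell$ and $\bar y^\xi_t<y^\xi_t$, and set $\bar z^\xi_t=z^\xi_t$ otherwise.

We show by induction that $(\bar y,\bar z)$ has the same load $f^\xi_t$ for every $t<\ell$. If $\bar y^\xi_t=y^\xi_t$, nothing changes at position $t$. Otherwise,
$$Cy^\xi_t\ge C(\bar y^\xi_t+1)\ge f^\xi_{t-1}+d^\xi(v_t),$$
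so $f^\xi_t=0$. The new load is also zero because of the preventive return. Thus $(\bar y,\bar z)$ satisfies (9).

If $\xi\sim_t\eta$, the two scenarios have the same demands and the same decisions $(y,z)$ at positions $1,\dots,t$. Hence $\bar z^\xi_t=\bar z^\eta_t$, and $(\bar y,\bar z)$ is a restocking policy.

Each added preventive return replaces at least one back-and-forth trip, and $w_{a_t}\le w_{v_t}$. The load costs do not change, because $h_{a_\ell}=0$. The new policy therefore costs no more than $(y,z)$. ∎
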